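# A short proof of the Emmer–Klüppelberg–Korn portfolio bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Emmer, Klüppelberg and Korn maximized expected terminal wealth over constant Black-Scholes portfolios, subject to a limit on the Capital-at-Risk based on expected shortfall. For a nonzero risk premium and a nonnegative limit below the riskless terminal wealth, they found the direction of the optimal portfolio and bounded its volatility on both sides. We derive both bounds from the first-order condition at the largest feasible volatility, without concavity and without locating the portfolio of least risk. The upper bound holds at every level $\alpha\in(0,1)$. The lower bound holds for $\alpha\le0.15$, which includes the range used in the original proof. We determine exactly the levels at which it holds for all market data.

**Keywords:** Black-Scholes model, Capital-at-Risk, expected shortfall, Mills ratio, portfolio optimization.

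## 1 Introduction

This note returns to the main result of Emmer, Klüppelberg and Korn [5, Proposition 2.7]. When Capital-at-Risk is based on a quantile, the mean-risk problem has a closed-form solution [6]. When it is based on expected shortfall, the optimal volatility solves a transcendental equation, and [5] encloses it between explicit bounds.

The proof in [5] passes through a second problem, that of minimizing the risk (Proposition 2.6 there). Concavity is obtained from a second derivative. The minimizer is then located by means of an auxiliary function, the monotonicity of the normal hazard rate and l'Hôpital's rule. Finally this information is transferred to the constrained optimum.

The second problem can be dropped. At the largest feasible volatility the constraint function has a nonpositive derivative, simply because no larger volatility is feasible. This inequality gives both bounds. About the normal law we need one integral formula and, as in [5], a numerical evaluation at one point.

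Several ingredients are taken from [5]: the reduction to a ray of portfolios, the quadratic estimate behind the upper bound, and the passage from one lower bound to the other. The facts about the Mills ratio are known (see [1, 2, 8]), and we prove the ones we use. Our contributions are the direct route to the bounds and the best constant in the lower bound.

Later work includes Emmer's thesis [4] and the treatment of time-dependent coefficients by Dmitrasinovic-Vidovic, Lari-Lavassani, Li and Ware [3]. We have not checked the full texts of these two, so our comparison of proofs is with [5]. Klüppelberg and Pergamenchtchikov [7, Section 3.3] impose the constraint uniformly in time. They too describe the optimum as a largest feasible value, and they give a different upper bound when the risk premium is small.

Two conditions are missing from the printed statement of [5, Proposition 2.7].

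- The risk limit must lie strictly below the riskless terminal wealth, since otherwise no optimum exists.
- The lower bound needs a restriction on $\alpha$. Its proof in [5] invokes Proposition 2.6(c), which assumes $\alpha<0.15$. Without a restriction the bound is false (Example 3.3).

Section 2 contains the whole proof. Section 3, which that proof does not use, recovers the result on least risk and settles the admissible range of $\alpha$.

## 2 The Black-Scholes market

The market has a bond with interest rate $r$ and $d$ stocks, driven by a standard $d$-dimensional Brownian motion $W$. The stocks have drift vector $b$ and invertible volatility matrix $\sigma$. Fix an initial capital $x>0$, a horizon $T>0$ and a level $\alpha\in(0,1)$. An investor who keeps constant fractions $\pi\in\mathbb R^d$ of wealth in the stocks ends with

$$X^\pi(T)=x\exp\{(r+\pi'(b-r\underline1)-\|\sigma'\pi\|^2/2)T+\pi'\sigma W(T)\},$$

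where $\underline1=(1,\dots,1)'$. Hence

$$EX^\pi(T)=x\exp\{(r+\pi'(b-r\underline1))T\}.\tag{2.1}$$

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put

$$z_\alpha=\Phi^{-1}(\alpha),\qquad\theta=\|\sigma^{-1}(b-r\underline1)\|.$$

Further, $u\vee v=\max\{u,v\}$ and $u^+=u\vee0$. In the expression $2\pi$, the letter $\pi$ is the circle constant.

**Definition 2.1** (Capital-at-Risk, [5]) Let $\rho_0$ be the $\alpha$-quantile of $X^\pi(T)$. The Capital-at-Risk of $\pi$ with respect to expected shortfall is

$$\widetilde\rho_1(\pi)=xe^{rT}-E\big(X^\pi(T)\mid X^\pi(T)\le\rho_0\big).$$

We first rederive the explicit formula for this quantity.

**Proposition 2.2** *We have $\widetilde\rho_1(\pi)=xe^{rT}(1-e^{f(\pi)})$, where*

$$f(\pi)=\pi'(b-r\underline1)T+\ln\big(\Phi(z_\alpha-\|\sigma'\pi\|\sqrt T)/\alpha\big).$$

**Proof** For $\pi=0$ both sides vanish. Otherwise let $s=\|\sigma'\pi\|\sqrt T>0$. Then $X^\pi(T)=e^{sN-s^2/2}EX^\pi(T)$ with $N$ standard normal, and the conditioning event is $\{N\le z_\alpha\}$. Since $e^{su-s^2/2}\varphi(u)=\varphi(u-s)$, the conditional mean is $EX^\pi(T)\,\Phi(z_\alpha-s)/\alpha$. □

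The next lemma collects what we need about the Mills ratio $m(y)=\Phi(-y)/\varphi(y)$. Put $y_0=1.0364$.

**Lemma 2.3** *The function $m$ is strictly decreasing on $\mathbb R$. On $(0,\infty)$ the function $y\,m(y)$ is strictly increasing and smaller than $1$. Moreover, $y_0<-z_{0.15}$ and $y\,m(y)>2/3$ for $y\ge y_0$.*

**Proof** The first two assertions can be read off from

$$m(y)=\int_0^\infty\frac{\varphi(y+t)}{\varphi(y)}\,dt=\int_0^\infty e^{-yt-t^2/2}\,dt,\qquad y\,m(y)=\int_0^\infty e^{-u-u^2/(2y^2)}\,du\quad(y>0).$$

The last follows from the values $\Phi(-y_0)>0.15$ and $\varphi(y_0)<0.23317$, which give $y_0m(y_0)>0.15546/0.23317>2/3$. □

These two values can be checked without tables. Seven terms of the respective alternating Taylor series give $\int_0^{y_0}e^{-t^2/2}dt<0.87731$ and $e^{-y_0^2/2}<0.584466$. Now multiply by $(2\pi)^{-1/2}<0.398943$.

We turn to the problem

$$\max_{\pi\in\mathbb R^d}EX^\pi(T)\quad\text{subject to}\quad\widetilde\rho_1(\pi)\le C.\tag{2.2}$$

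Suppose that $b\ne r\underline1$, so that $\theta>0$. For $C=xe^{rT}$ every portfolio is feasible and (2.1) is unbounded, so we exclude this value. Set

$$\pi_\varepsilon=\frac\varepsilon\theta\,(\sigma\sigma')^{-1}(b-r\underline1),\qquad\varepsilon_1=\Big(\frac23\theta+\frac{z_\alpha}{\sqrt T}\Big)^+,\qquad\varepsilon_2=\theta+\frac{z_\alpha}{\sqrt T}.$$

**Proposition 2.4** (Main result; [5, Proposition 2.7]) *Let $\theta>0$, $0\le C<xe^{rT}$ and $c=\ln(1-Ce^{-rT}/x)$.*

*(a) Problem (2.2) has a unique solution. It equals $\pi_{\varepsilon^*}$ for some $\varepsilon^*\ge0$, and the maximal expected wealth is $x\exp\{(r+\varepsilon^*\theta)T\}$.*

*(b) The number*

$$D=\varepsilon_2^2-\frac1T\Big(z_\alpha^2+2c+2\ln\big(\alpha\theta\sqrt{2\pi T}\big)\Big)$$

*is nonnegative, and $\varepsilon^*<\varepsilon_2+\sqrt D$.*

*(c) If $\alpha\le0.15$, then*

$$\varepsilon^*\ \ge\ \varepsilon_1\vee\frac{z_\alpha-\Phi^{-1}\big(\alpha e^{c-\varepsilon_1\theta T}\big)}{\sqrt T}.\tag{2.3}$$

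**Proof** By Proposition 2.2 the constraint reads $f(\pi)\ge c$. For $\varepsilon\ge0$ we have $\|\sigma'\pi_\varepsilon\|=\varepsilon$ and $\pi_\varepsilon'(b-r\underline1)=\varepsilon\theta$. Thus $g(\varepsilon)=f(\pi_\varepsilon)$ satisfies

$$g(\varepsilon)=\varepsilon\theta T+\ln\frac{\Phi(z_\alpha-\varepsilon\sqrt T)}\alpha,\qquad g'(\varepsilon)=\theta T-\frac{\sqrt T}{m(\varepsilon\sqrt T-z_\alpha)}.\tag{2.4}$$

Here $g(0)=0\ge c$. Also $g(\varepsilon)\to-\infty$ as $\varepsilon\to\infty$, because $\Phi(-y)<\varphi(y)$ for $y\ge1$ by Lemma 2.3. So there is a largest $\varepsilon^*\ge0$ with $g(\varepsilon^*)\ge c$. To its right $g<c$, and therefore $g(\varepsilon^*)=c$ and $g'(\varepsilon^*)\le0$. With $y=\varepsilon^*\sqrt T-z_\alpha$, the last inequality says that

$$\theta\sqrt T\,m(y)\le1.\tag{2.5}$$

(a) Let $\pi$ be feasible and $\varepsilon=\|\sigma'\pi\|$. By the Cauchy–Schwarz inequality,

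$$\pi'(b-r\underline1)=(\sigma'\pi)'\sigma^{-1}(b-r\underline1)\le\varepsilon\theta,$$

with equality only for $\pi=\pi_\varepsilon$. Hence $c\le f(\pi)\le g(\varepsilon)$, which forces $\varepsilon\le\varepsilon^*$. Thus $\pi'(b-r\underline1)\le\varepsilon^*\theta$, with equality exactly for the feasible portfolio $\pi_{\varepsilon^*}$. Now use (2.1).

(b) Inequality (2.5) means $\Phi(-y)\le\varphi(y)/(\theta\sqrt T)$. Inserting this into $c=g(\varepsilon^*)$ gives

$$c\le\varepsilon^*\theta T-\tfrac12(\varepsilon^*\sqrt T-z_\alpha)^2-\ln\big(\alpha\theta\sqrt{2\pi T}\big),$$

that is, $(\varepsilon^*-\varepsilon_2)^2\le D$. This proves (b) if $\varepsilon^*<\varepsilon_2$. Otherwise $y\ge\theta\sqrt T$, so $y\,m(y)<1$ makes (2.5) strict, and $(\varepsilon^*-\varepsilon_2)^2<D$.

(c) Since $y\ge-z_\alpha>y_0$, inequality (2.5) and Lemma 2.3 give

$$y\ \ge\ \theta\sqrt T\,y\,m(y)\ >\ \tfrac23\theta\sqrt T.\tag{2.6}$$

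Together with $\varepsilon^*\ge0$, this shows $\varepsilon^*\ge\varepsilon_1$. The equation $g(\varepsilon^*)=c$ then yields

$$\Phi(z_\alpha-\varepsilon^*\sqrt T)=\alpha e^{c-\varepsilon^*\theta T}\le\alpha e^{c-\varepsilon_1\theta T}<1,$$

and applying $\Phi^{-1}$ gives the other half of (2.3). □

**Remark 2.5** Part (c) uses its hypothesis only to ensure $y\ge y_0$. If $\theta\sqrt T\ge\frac32y_0=1.5546$, this follows from (2.5) alone, because then $m(y)\le2/(3y_0)<m(y_0)$. In that case (2.3) holds for every $\alpha\in(0,1)$.

## 3 Portfolios of least risk and more general levels

By Proposition 2.2, minimizing the Capital-at-Risk amounts to maximizing $f$. Although we did not need this problem above, Lemma 2.3 also solves it quickly. The following is [5, Proposition 2.6], with a misprinted factor $\sqrt T$ in its formula (2.19) removed.

**Proposition 3.1**

*(a) If $\theta=0$, then $\widetilde\rho_1(\pi)=xe^{rT}\big(1-\Phi(z_\alpha-\|\sigma'\pi\|\sqrt T)/\alpha\big)$. This is zero for $\pi=0$ and lies in $(0,xe^{rT})$ otherwise.*

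*(b) If $0<\theta\sqrt T\le\varphi(z_\alpha)/\alpha$, then $\pi=0$ is the unique maximizer of $f$.*

*(c) If $\theta\sqrt T>\varphi(z_\alpha)/\alpha$ and $\alpha\le0.15$, then $f$ has a unique maximizer. It equals $\pi_{\varepsilon_0}$ with $\varepsilon_1<\varepsilon_0<\varepsilon_2$, and*

$$g(\varepsilon_1)\vee g(\varepsilon_2)\le f(\pi_{\varepsilon_0})\le\varepsilon_2\theta T+\ln\big(\Phi(z_\alpha-\varepsilon_1\sqrt T)/\alpha\big).$$

*(d) For $\theta>0$ and $\varepsilon\ge0$, the risk $\widetilde\rho_1(\pi_\varepsilon)$ has the sign of $\ln\big(\alpha/\Phi(z_\alpha-\varepsilon\sqrt T)\big)-\varepsilon\theta T$.*

**Proof** Parts (a) and (d) are immediate from Proposition 2.2. For (b) and (c), the Cauchy–Schwarz step above shows that it suffices to maximize $g$ on $[0,\infty)$. By (2.4) and Lemma 2.3, $g'$ is strictly decreasing, and $g'(0)=\sqrt T\,(\theta\sqrt T-\varphi(z_\alpha)/\alpha)$. This proves (b).

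In case (c) we have $g'(0)>0$ and $g\to-\infty$, so $g$ has a unique maximizer $\varepsilon_0>0$. Put $y=\varepsilon_0\sqrt T-z_\alpha>y_0$. From $g'(\varepsilon_0)=0$ we get

$$\frac{y}{\theta\sqrt T}=y\,m(y)\in\Big(\frac23,1\Big),$$

and so $\varepsilon_1<\varepsilon_0<\varepsilon_2$. The lower estimate for $f(\pi_{\varepsilon_0})$ holds by maximality. The upper one holds because the first summand of $g$ increases and the second decreases. □

We can now identify the best constant in the lower bound. Put

$$\kappa_\alpha=-z_\alpha\,m(-z_\alpha)=-\frac{\alpha z_\alpha}{\varphi(z_\alpha)}.$$

**Proposition 3.2** *Fix $\alpha\in(0,1)$ and $\gamma>0$, and replace $2/3$ by $\gamma$ in the definition of $\varepsilon_1$. Then (2.3) holds for all $\theta>0$, $T>0$ and $0\le C<xe^{rT}$ if and only if $\gamma\le\kappa_\alpha$.*

**Proof** Let $\gamma\le\kappa_\alpha$. Then $-z_\alpha>0$, and $y\,m(y)\ge\kappa_\alpha\ge\gamma$ for $y\ge-z_\alpha$. So (2.6) becomes $y\ge\gamma\theta\sqrt T$, and the rest of that proof is unchanged.

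Let $\gamma>\kappa_\alpha$. Choose $C=0$ and $\theta\sqrt T=\varphi(z_\alpha)/\alpha$. By Proposition 3.1(b) only $\pi=0$ is feasible, so $\varepsilon^*=0$. But $\gamma\theta+z_\alpha/\sqrt T=(\gamma-\kappa_\alpha)\theta>0$, so (2.3) fails. □

By Lemma 2.3, $\kappa_\alpha$ decreases strictly on $(0,1/2]$, and $\kappa_{0.15}>2/3$. For $\alpha\ge1/2$ it is nonpositive. Hence the constant $2/3$ is valid for all market data precisely when $\alpha\le\alpha_0$, where $\alpha_0\in(0.15,0.5)$ is the unique root of $\kappa_\alpha=2/3$. Numerically $\alpha_0\approx0.1501$. At the level used in the examples of [5], the constant improves to $\kappa_{0.05}\approx0.797$.

**Example 3.3** Take $d=1$, $r=0.05$, $b=0.14$, $\sigma=0.2$, $T=9$, $\alpha=0.2$ and $C=0$. Then $\theta\sqrt T=1.35$, while $-0.85<z_\alpha<0$ and $\varphi(z_\alpha)/\alpha>1.38$. Proposition 3.1(b) gives $\varepsilon^*=0$, whereas $\varepsilon_1>0.3-0.85/3>0$. Thus (2.3) cannot be asserted for all levels.

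## References

[1] Baricz, Á. (2008) Mills' ratio: monotonicity patterns and functional inequalities. *J. Math. Anal. Appl.* **340**, 1362–1370.

[2] Baricz, Á. (2010) Mills' ratio: reciprocal convexity and functional inequalities. arXiv:1010.3267.

[3] Dmitrasinovic-Vidovic, G., Lari-Lavassani, A., Li, X. and Ware, A. (2010) Continuous time portfolio selection under conditional capital at risk. *Journal of Probability and Statistics* **2010**, Article 976371.

[4] Emmer, S. (2002) *Optimal Portfolios with Bounded Downside Risks.* Dissertation, Technische Universität München.

[5] Emmer, S., Klüppelberg, C. and Korn, R. (2000) Optimal portfolios with bounded downside risks. Preprint, Technische Universität München.

[6] Emmer, S., Klüppelberg, C. and Korn, R. (2001) Optimal portfolios with bounded Capital-at-Risk. *Mathematical Finance* **11**, 365–384.

[7] Klüppelberg, C. and Pergamenchtchikov, S. (2010) Optimal consumption and investment with bounded downside risk for power utility functions. arXiv:1002.2487.

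[8] Pinelis, I. (2002) Monotonicity properties of the relative error of a Padé approximation for Mills' ratio. *J. Inequal. Pure Appl. Math.* **3**(2), Article 20.
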